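# A gap between the Euclidean and exponential norms as costs for edge-count tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge-count tests compare high-dimensional samples along a short Hamiltonian path. Their power analysis requires the limiting between-sample cost to exceed one of the within-sample costs. We ask which norms guarantee this for all pairs of distinct distributions with bounded, independent and identically distributed components. We allow every cost obtained by applying a fixed, normalized, rearrangement-invariant norm to the componentwise differences.

A norm with this guarantee is either at most ten times the scaled Euclidean norm or at least a constant times the sub-exponential Orlicz norm. Both bounds are attained up to constants. Every other norm in the class has an alternative, with unequal means and variances, under which the between-sample count takes its largest possible value with probability tending to one, provided the logarithm of the sample size is negligible relative to the dimension. We also determine, up to constants, all the costs that a norm with the guarantee can assign to a sparse difference of constant height. If boundedness is relaxed to finite moments of every order, norms of the second kind can fail to separate three samples along the greedy path.

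## 1 Introduction

Two observations with thousands of components may differ slightly in most components or greatly in a few. A graph-based test reduces either kind of difference to one number, the edge cost, and this choice determines what the test can detect. Here are three natural choices.

**Power means:** The $\gamma$-norm averages the $\gamma$th powers of the absolute differences. A larger $\gamma$ gives more weight to a few large differences.

**Ordered averages:** One can average the largest few percent of the absolute differences, or weight all of them by their ranks. This gives the Lorentz norms.

**Exponential averages:** Averaging exponentials of the differences gives a smooth substitute for the maximum. This gives an Orlicz norm that is stronger than every power mean.

### 1.1 Problems

Shi (2021) proposed two $k$-sample tests and a relevance analysis based on between-sample edge counts along a Hamiltonian path. Theorem 3 of that paper bounds the count for two different populations by 2. Its main assumption, A5, is that the limiting between-sample cost exceeds the smaller of the two within-sample costs. For independent and identically distributed (IID) components, Shi verified A5 for all pairs of distributions when $\gamma<2$, and for differences in mean or variance when $\gamma=2$.

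How far can the choice of norm be extended? It would be useful to have a cost that responds more strongly to sparse differences than the Euclidean norm and still satisfies A5 for all pairs of distributions. Since A5 compares with a minimum, it is weaker than the usual energy inequality, which compares with an average. One might therefore hope to succeed with a Lorentz norm, or by adding a small multiple of the 4-norm to the 1-norm. We show that no intermediate improvement is possible: a valid symmetric norm that is not dominated by the Euclidean norm must dominate the exponential norm.

### 1.2 Literature review

The run test of Wald and Wolfowitz (1940) was extended to multivariate data by Friedman and Rafsky (1979) through spanning trees, and by Biswas et al. (2014) through Hamiltonian paths. Sarkar et al. (2018) gave sufficient conditions for high-dimensional consistency with costs of the form $h\{d^{-1}\sum_j\psi(|x_j-y_j|)\}$. Their argument and Shi's use energy inequalities such as that of Székely and Rizzo (2005). Ghosh et al. (2026) found that transport-based rank tests also depend strongly on the cost in high dimensions.

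The closest work concerns the inequality $E|X-X'|^\gamma\le E|X+X'|^\gamma$ for IID variables. Buja et al. (1994) proved it for $0<\gamma\le2$, in a multivariate form, and gave counterexamples outside their range. Lifshits et al. (2013) extended it to negative definite functions. They also gave a two-point counterexample for each $2<\gamma<\infty$ and noted that the version for $\gamma=\infty$ holds. The failure of A5 for a single $\gamma$-norm with $2<\gamma<\infty$ is therefore already implicit in the literature. Li and Madiman (2016) and Naor and Oleszkiewicz (2019) studied related moment inequalities that allow a multiplicative constant. We are not aware of an earlier necessary condition that applies to all rearrangement-invariant norms.

Two features of our argument have precedents. Hyperbolic cosines appear alongside cosines in Krein's representation of evenly positive definite functions (see Gelfand and Vilenkin, 1964), which suggests the role of exponential growth. Pomatto et al. (2020) used widely spread noise to strengthen a comparison between two distributions, and we use a small, widely spread mixture component for a similar purpose. Neither result is needed in our proofs.

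### 1.3 Contributions

For the symmetric norms defined in Section 2, we obtain the following results.

1. We prove the gap between the Euclidean and exponential norms, without assuming that the norm is smooth or additive over components (Theorem 1).
2. We characterize, up to constants, the costs that a valid norm can assign to a unit difference in a given fraction of the components (Theorem 2).
3. Every norm in the gap has a fixed alternative against which Shi's tests have limiting power zero for large balanced samples. For sufficiently unbalanced samples, no test based on the edge counts detects this alternative (Theorem 4).
4. If the greedy path must satisfy the bound of two edges for all component distributions with finite moments of every order, then the Euclidean norm is the strongest possible cost, up to an absolute constant (Theorem 5 and Corollary 1).

We use the following notation. There are $k$ samples $G_1,\dots,G_k$, with sizes $n_1,\dots,n_k$ and total size $N$. The observations $\mathbf X_t=(X_{t,1},\dots,X_{t,d})^\top$ are independent, and for $t\in G_\ell$ their components are IID with law $F_\ell$. Both $k$ and these laws stay fixed as $d\to\infty$. A prime denotes an independent copy, and $\|Z\|_\gamma=(E|Z|^\gamma)^{1/\gamma}$. We write $f\asymp g$ if $f/g$ lies between two positive constants. For sequences on $\mathbb Z$, the symbol $*$ denotes convolution and $\hat A(\theta)=\sum_xA(x)e^{ix\theta}$.

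Section 2 states the results on costs, and Section 3 gives their consequences for power. Section 4 contains examples and Section 5 a discussion. The proofs are in the Appendix.

## 2 Edge costs

A *symmetric norm* is a norm on the bounded random variables of an atomless probability space such that $\|1\|=1$ and
$$\|Z\|\le\|W\|\quad\text{whenever}\quad P(|Z|>x)\le P(|W|>x)\ \text{ for all }x\ge0 .$$
Such norms are also called rearrangement invariant. The value $\|Z\|$ depends only on the law $\nu$ of $Z$, so we also write it as $\Phi(\nu)$. The associated edge cost is
$$\mathcal C(t_1,t_2)=\Phi\Big(d^{-1}\sum_{j=1}^d\delta_{X_{t_1,j}-X_{t_2,j}}\Big).$$

The *profile* $\phi(u)$, or fundamental function, is the norm of the indicator of an event of probability $u$. It is the cost of a unit difference in a fraction $u$ of the components.

**Example 1.** For $\gamma\ge1$, the norm $\|Z\|_\gamma$ gives Shi's scaled $\gamma$-norm cost and has profile $u^{1/\gamma}$. We define the *exponential norm* by
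$$\|Z\|_{\exp}=\inf_{t>0}\,t\{1+\log E\cosh(Z/t)\}.$$
It is a variant of the entropic value-at-risk of Ahmadi-Javid (2012) and is equivalent to the sub-exponential Orlicz norm. Its profile is of order $1/\log(e/u)$; see Section 6.4.

The first three properties below are standard facts about such norms (Bennett and Sharpley, 1988). We include their short proofs in the Appendix.

**Lemma 1.** *Every symmetric norm has the following properties.*

1. *If $a\ge1$ and $P(|Z|>x)\le aP(|W|>x)$ for all $x\ge0$, then $\|Z\|\le a\|W\|$.*
2. *The function $\phi(u)$ is nondecreasing, $\phi(u)/u$ is nonincreasing, and for $x\ge0$,*
$$x\,\phi\{P(|Z|>x)\}\le\|Z\|\le\|Z\|_\infty\,\phi\{P(Z\ne0)\}.$$
3. *If $A$ is a bounded law symmetric about zero, then $\Phi(A)\le\Phi(A*A)\le2\Phi(A)$.*
4. *Suppose the laws $F_\ell$ are bounded and $\log N=o(d)$. Then, uniformly over all edges, the cost of an edge joining $G_m$ and $G_\ell$ converges in probability to $\|X-Y\|$, where $X\sim F_m$ and $Y\sim F_\ell$ are independent. This includes $m=\ell$.*

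By Property 4, assumption A5 becomes
$$\|X-Y\|>\min\{\|X-X'\|,\|Y-Y'\|\}.\tag{1}$$
We call a norm *separating* if (1) holds for all independent bounded $X,Y$ with different laws. We call it *strongly separating* if all such pairs satisfy
$$2\|X-Y\|>\|X-X'\|+\|Y-Y'\|.\tag{2}$$

Taking $Y$ to have the law of $-X$ shows that a separating norm satisfies
$$\|X+X'\|\ge\|X-X'\|\quad\text{for every bounded integer-valued }X.\tag{3}$$
When $X$ and $-X$ have the same law, (3) is an equality. Our necessary conditions use only (3).

### 2.1 The gap

**Theorem 1.** *If a symmetric norm satisfies (3), and in particular if it is separating, then exactly one of the following holds.*

- *(I) $\|Z\|\le10\|Z\|_2$ for all bounded $Z$.*
- *(II) There is $c>0$ such that $\|Z\|\ge c\|Z\|_{\exp}$ for all bounded $Z$.*

*The norms $\frac12(\|Z\|_1+\|Z\|_2)$ and $\frac12(\|Z\|_1+\|Z\|_{\exp})$ are strongly separating. Hence both bounds are attained up to constants.*

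The idea of the proof is as follows. If $X$ has characteristic function $a+ib$, then $X-X'$ has characteristic function $a^2+b^2$, and $X+X'$ with a random sign has characteristic function $a^2-b^2$. Thus (3) says that certain small decreases of a characteristic function cannot decrease the norm. We join such steps together to turn a sparse variable into a bounded one of comparable variance.

To keep all probabilities nonnegative along the way, we mix in a law of width of order $L$ and mass $q$, where $q$ is exponentially small in $L$. This changes the norm by an amount of order $L\phi(q)$. Unless (II) holds, that amount tends to zero along a subsequence.

### 2.2 Attainable profiles

**Theorem 2.** *For a function $\phi_0:(0,1]\to(0,\infty)$, the following are equivalent.*

- *(a) Some symmetric norm satisfying (3) has profile $\phi\asymp\phi_0$.*
- *(b) Some strongly separating symmetric norm has profile $\phi\asymp\phi_0$.*
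- *(c) There is a positive, nondecreasing, concave function $f$ on $(0,1]$ such that*
$$\phi_0(u)\asymp\sqrt u\,f(\sqrt u)\qquad\text{or}\qquad\phi_0(u)\asymp f\{1/\log(e/u)\}.$$

In particular, the minimum in A5 allows no more profiles, up to constants, than the average in (2).

## 3 Power

We consider both the shortest Hamiltonian path (SHP) and the greedy path used by Biswas et al. (2014) and Shi (2021). The greedy algorithm examines the edges in increasing order of cost. It keeps an edge unless that edge would create a cycle or a vertex of degree 3. Ties are broken without using the sample labels.

Let $S(G_m,G_\ell)$ be the number of path edges joining $G_m$ and $G_\ell$. For $k=2$, the count $S(G_1,G_2)$ has null mean $\mu=2n_1n_2/N$ and null variance $\mu(\mu-1)/(N-1)$ (Wald and Wolfowitz, 1940). The standardized count is the relevance score $z$. Both of Shi's tests then reject when $z$ falls below a fixed normal quantile.

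We first record what separation gives. The exchange and degree arguments behind it come from Biswas et al. (2014) and Shi (2021).

**Theorem 3.** *Suppose the laws $F_\ell$ are bounded and $\log N=o(d)$. If the norm is separating, then with probability tending to 1 the greedy path has $S(G_m,G_\ell)\le2$ whenever $F_m\ne F_\ell$. If the norm is strongly separating, the same holds for the SHP.*

For a norm in the gap, the count can instead be as large as possible.

**Theorem 4.** *Suppose a symmetric norm violates (3), as it must if neither (I) nor (II) holds. Then there are bounded laws $F_1,F_2$ with densities, unequal means and unequal variances such that, whenever $\log N=o(d)$,*
$$P\big[S(G_1,G_2)=\min\{2n_1,2n_2,N-1\}\big]\to1$$
*for both the greedy path and the SHP. Under this alternative, the following also hold.*

1. *If $n_1=n_2\to\infty$, then $z/\sqrt N\to1$ in probability, and the power of both tests tends to 0.*
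2. *If $n_1^2/N\to0$, then the power minus the size tends to 0 for every test based on the three counts $S(G_1,G_1)$, $S(G_1,G_2)$ and $S(G_2,G_2)$.*

The second statement shows that a two-sided rejection rule does not remove the problem for all designs.

Norms of type (II) can work for bounded data. The next theorem shows that tails only slightly heavier than exponential defeat all of them.

**Theorem 5.** *Suppose a symmetric norm satisfies (II). Then there is a law $F$ with a density such that $\int e^{|x|^a}dF(x)<\infty$ for all $0<a<1$ and the following holds. For three samples of any fixed common size $n$, with $F_\ell=F(\cdot-\ell)$, the greedy path satisfies*
$$\limsup_{d\to\infty}E\sum_{m<\ell}S(G_m,G_\ell)\ge 2n/9 .$$

**Corollary 1.** *Suppose a symmetric norm has the following property. For $k\in\{2,3\}$, all fixed sample sizes, and all distinct laws $F_\ell$ with densities and finite moments of every order, the greedy path has $\max_{m<\ell}S(G_m,G_\ell)\le2$ with probability tending to 1. Then $\|Z\|\le10\|Z\|_2$ for all bounded $Z$. The norm $\frac12(\|Z\|_1+\|Z\|_2)$ has this property.*

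## 4 Examples

**Example 2.** Each of the following norms has $\phi(u)\log(1/u)\to0$ as $u\to0$, so it violates (II). Each also violates (I), so Theorem 4 applies.

| Norm | Reason that (I) fails |
|---|---|
| $(1-\varepsilon)\lVert Z\rVert_1+\varepsilon\lVert Z\rVert_\gamma$, with $0<\varepsilon\le1$ and $2<\gamma<\infty$ | $\phi(u)\ge\varepsilon u^{1/\gamma}$ |
| Mean of the largest fraction $a<0.01$ of the absolute differences | $\phi(a)=1>10\sqrt a$ |
| The Lorentz norm $\int_0^\infty P(\lvert Z\rvert>x)^{1/2}dx$ | It is unbounded on the truncations of a square-integrable variable with tail $(x\log x)^{-2}$ |

The last norm has exactly the Euclidean profile. Thus Theorem 1 restricts the norm itself as well as its profile.

**Example 3.** Let $0\le a\le1$ and $b\ge0$. By Theorem 2, a separating norm with profile of order $u^a$ exists if and only if $a=0$ or $a\ge1/2$. One with profile of order $\{\log(e/u)\}^{-b}$ exists if and only if $b\le1$.

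## 5 Discussion

Among symmetric norms, Shi's restriction to $\gamma\le2$ reflects a general limit. The only way past the Euclidean scale is to use a norm at least as strong as the exponential norm, and the greedy path then needs a tail assumption stronger than finite moments of every order.

Our class of costs applies the same norm in every dimension and treats all components alike. It does not contain the $\gamma$-costs with $\gamma<1$, Shi's average cost, or costs that use the order of the components. Theorem 4 gives no bound on the dimension at which the failure becomes visible. We do not know the best constant in (I), or whether Theorem 5 also holds for the SHP.

## 6 Appendix

### 6.1 Proof of Lemma 1

Take positive integers $m,n$ with $n/m\ge a$. Let $J$ be uniform on the integers modulo $n$ and independent of $Z$. Put $Z_i=Z\,I(J\in\{i+1,\dots,i+m\})$ for $1\le i\le n$. Each $|Z_i|$ is stochastically smaller than $|W|$, and $\sum_iZ_i=mZ$. Hence $m\|Z\|\le n\|W\|$. Letting $n/m\downarrow a$ proves Property 1.

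Property 2 follows from monotonicity and Property 1. For Property 3, let $V\sim A$ and write $2V=(V+V')+(V-V')$. Both terms have law $A*A$, so the triangle inequality gives the lower bound. It also gives the upper bound directly.

For Property 4, round the absolute differences down to multiples of $\varepsilon$. This changes each empirical or population norm by at most $\varepsilon$ and leaves finitely many possible values. Fix an edge. By Hoeffding's inequality, with probability $1-O(e^{-cd})$ for some $c>0$, each value has an empirical frequency within a factor $1+\varepsilon$ of its probability. Property 1 then puts the two rounded norms within the same factor. Take a union bound over the at most $N^2$ edges, let $d\to\infty$, and then let $\varepsilon\to0$. ∎

### 6.2 Two comparison lemmas

**Lemma 2.** *Assume (3). Let $A_0,A_1$ be symmetric laws on $\{-r,\dots,r\}$, where $r\ge1$, and put $A_s=(1-s)A_0+sA_1$. Let $\kappa>0$ and $B=\max_{j=0,1}\sum_xA_j(x)e^{\kappa|x|}$. Suppose that for each $s\in[0,1]$ there is a real odd sequence $h_s$ on $\mathbb Z$ with*
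$$h_s*h_s=2A_s*(A_1-A_0),\qquad\sum_x|h_s(x)|e^{\kappa|x|}\le K.\tag{4}$$
*For an integer $L\ge2r$, put*
$$q=e^{-\kappa L/4},\qquad\eta=B^2-1+14BLq+98K^2L^2q^2 .$$
*Then*
$$(1-q)^2\,\Phi(A_0*A_0)\le e^{\eta}\{\Phi(A_1*A_1)+12L\phi(q)\}.\tag{5}$$

*Proof.* **Step 1: the mixture.** Define
$$w(x)=e^{-\kappa(|x|-2L)_+},\qquad\omega=\sum_{|x|\le3L}w(x)\le7L,\qquad U(x)=\omega^{-1}w(x)I(|x|\le3L).$$
Let $M_s=(1-q)A_s+qU$ and $\nu_s=M_s*M_s$. The support of $\nu_s$ is $\mathcal I=\{-6L,\dots,6L\}$. Since $\nu_s\ge q^2U*U$, we have
$$\nu_s(x)\ge q^2\omega^{-2}\quad(|x|\le4L),\qquad\nu_s(x)\ge q^2\omega^{-2}e^{-2\kappa L}\quad(x\in\mathcal I).\tag{6}$$

**Step 2: one use of (3).** Fix $s\in(0,1)$. Put $g(x)=(1-q)h_s(x)I(|x|\le3L)$ and $\rho=g*g$. The sequence $g$ is odd, and $M_s$ is positive on $\{-3L,\dots,3L\}$. Hence $M_s+\sqrt\varepsilon\,g$ is a probability law for small $\varepsilon>0$.

If $X$ has this law, then $X-X'$ has law $\nu_s-\varepsilon\rho$, and $X+X'$ has law $\nu_s+\varepsilon\rho+2\sqrt\varepsilon\,M_s*g$. The last term is odd, so it does not affect the law of $|X+X'|$. By (3),
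$$\Phi(\nu_s+\varepsilon\rho)\ge\Phi(\nu_s-\varepsilon\rho).\tag{7}$$

**Step 3: the derivative of $\nu_s$ is close to $\rho$.** By (4), $\partial_s\nu_s=\rho+e_1+e_2$, where
$$e_1=(1-q)^2h_s*h_s-g*g,\qquad e_2=2q(1-q)\,U*(A_1-A_0).$$
Both errors vanish outside $\mathcal I$. For $e_1$, this holds because (4) shows that $h_s*h_s$ is supported on $\{-2r,\dots,2r\}$.

Write $e_1=\{(1-q)h_s-g\}*\{(1-q)h_s+g\}$. The two factors have $\ell_1$ norms at most $Ke^{-3\kappa L}$ and $2K$. By (6) and $e^{-\kappa L}=q^4$, we obtain on $\mathcal I$
$$|e_1|\le2K^2e^{-3\kappa L}\le2K^2\omega^2q^2\nu_s\le98K^2L^2q^2\nu_s .$$

For $e_2$, we use the fact that $\log w$ is $\kappa$-Lipschitz. If $|x|\le3L-r$, both $(U*A_0)(x)$ and $(U*A_1)(x)$ lie between $U(x)/B$ and $BU(x)$. The lower bound uses Jensen's inequality. Their difference is therefore at most $B^2-1$ times the smaller of them, and hence at most $(B^2-1)(U*A_s)(x)$. As $\nu_s\ge2q(1-q)U*A_s$, this gives
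$$|e_2(x)|\le(B^2-1)\nu_s(x).$$

If $3L-r<|x|\le3L+r$, then $5L/2<|x|\le4L$. Thus $(U*A_j)(x)\le Bw(x)/\omega\le Bq^2/\omega$ for $j=0,1$, and (6) gives
$$|e_2(x)|\le2Bq^3/\omega\le14BLq\,\nu_s(x).$$
For larger $|x|$, we have $e_2(x)=0$. Altogether,
$$|\partial_s\nu_s-\rho|\le\eta\,\nu_s.\tag{8}$$

**Step 4: integration.** Put $\Lambda(s)=\log\Phi(\nu_s)$. For each $x$ in the finite set $\mathcal I$, the function $\log\nu_s(x)$ is Lipschitz on $[0,1]$. By Property 1 of Lemma 1, so is $\Lambda$.

By (8), the ratios $\nu_{s\pm\varepsilon}/(\nu_s\pm\varepsilon\rho)$ differ from 1 by at most $\varepsilon\eta+O(\varepsilon^2)$ on $\mathcal I$. Property 1 and (7) now give
$$\Lambda(s+\varepsilon)-\Lambda(s-\varepsilon)\ge-2\varepsilon\eta-O(\varepsilon^2).$$
Thus $\Lambda'\ge-\eta$ almost everywhere, and $\Phi(\nu_0)\le e^\eta\Phi(\nu_1)$.

Since $\nu_0\ge(1-q)^2A_0*A_0$, Property 1 gives $\Phi(\nu_0)\ge(1-q)^2\Phi(A_0*A_0)$. The law $\nu_1$ is a mixture of $A_1*A_1$ and a law on $\mathcal I$, and the latter has weight at most $2q$. The triangle inequality and Property 2 give $\Phi(\nu_1)\le\Phi(A_1*A_1)+12L\phi(q)$. This proves (5). ∎

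We will verify (4) by the following construction. Suppose
$$2\hat A_s(\hat A_0-\hat A_1)=\sin^2\theta\;R_s(\theta),\tag{9}$$
where $R_s$ is an even trigonometric polynomial that is positive on the real line. Suppose also that its positive square root extends analytically to a neighbourhood of the strip $|\operatorname{Im}\theta|\le2\kappa_0$ and is bounded on that strip uniformly in $s$.

Define $h_s$ by $\hat h_s=i\sin\theta\sqrt{R_s}$. On the real line this function is odd and purely imaginary, so $h_s$ is real and odd. Its square is $2\hat A_s(\hat A_1-\hat A_0)$. Shifting the contour in the Fourier inversion formula gives $|h_s(x)|\le Ce^{-2\kappa_0|x|}$, where $C$ bounds $|\hat h_s|$ on the strip. Hence (4) holds for every $0<\kappa\le\kappa_0$, with $K$ depending only on $C$ and $\kappa_0$.

**Lemma 3.** *Assume (3) and*
$$\liminf_{u\downarrow0}\phi(u)\log(1/u)=0.\tag{10}$$
*If $P_0,P_1$ are finitely supported symmetric laws on $\mathbb Z$ with $\hat P_0\ge\hat P_1\ge0$, then $\Phi(P_0*P_0)\le\Phi(P_1*P_1)$.*

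*Proof.* Fix $0<\delta<1$ and define laws on the even integers by
$$\hat A_0(\theta)=(1-\delta)\hat P_0(2\theta)+\delta,\qquad\hat A_1(\theta)=(1-\delta)\hat P_1(2\theta)+\delta\big(1-\tfrac12\sin^2\theta\big).$$
Each function $1-\cos2n\theta=2\sin^2n\theta$ is divisible by $\sin^2\theta$ as a trigonometric polynomial. So (9) defines an even trigonometric polynomial $R_s$, and $R_s\ge\delta^2/2$ on the real line. By periodicity and compactness, there is a strip on which $\operatorname{Re}R_s>0$ for every $s\in[0,1]$. The construction above therefore gives (4) for all sufficiently small $\kappa$.

Fix such a $\kappa$. Choose $u_j\downarrow0$ with $\phi(u_j)\log(1/u_j)\to0$, and take $L=\lceil4\kappa^{-1}\log(1/u_j)\rceil$. Then $q\le u_j$, so $L\phi(q)\to0$ and $Lq\to0$. Lemma 2 yields
$$\Phi(A_0*A_0)\le e^{B^2-1}\Phi(A_1*A_1).$$
Letting $\kappa\downarrow0$ gives $B\to1$, and hence $\Phi(A_0*A_0)\le\Phi(A_1*A_1)$.

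Finally, let $\delta\downarrow0$. A variable with law $A_j*A_j$ can be coupled with twice a variable with law $P_j*P_j$ so that they differ with probability at most $2\delta$, and by a bounded amount. Condition (10) implies $\phi(0+)=0$. By Property 2, $\Phi(A_j*A_j)\to2\Phi(P_j*P_j)$ for $j=0,1$. ∎

### 6.3 Proof of Theorem 1

**Suppose that (10) holds.** First let $Z$ be bounded, nonnegative and integer-valued, with $\sigma=\|Z\|_2>0$. Let $V=\zeta Z$, where $\zeta$ is independent of $Z$ and equals $0,1,-1$ with probabilities $2/3,1/6,1/6$. Denote the law of $V$ by $P_0$, and put $y=\sin^2(\theta/2)$. Since $1-\cos n\theta\le2n^2y$,
$$\hat P_0(\theta)\ge\max\Big\{\frac13,\,1-\frac{2\sigma^2y}3\Big\}\ge\frac1{1+2\sigma^2y}.\tag{11}$$

Let $m=\lceil\sqrt{6\sigma^2+1}\,\rceil$, and let $P_1$ be the law of the difference of two independent uniform variables on $\{1,\dots,m\}$. Then $\hat P_1(2x)=\sin^2(mx)/(m^2\sin^2x)\ge0$. We claim that
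$$\frac{m^2}{\sin^2mx}-\frac1{\sin^2x}\ge\frac{m^2-1}3,\qquad0<x\le\frac\pi2,\tag{12}$$
where $1/0=\infty$.

The function $D(x)=\sin^{-2}x-x^{-2}=\sum_{j\ne0}(x-j\pi)^{-2}$ is even and convex on $(-\pi,\pi)$, with $D(0)=1/3$. If $mx<\pi$, the left side of (12) equals $m^2D(mx)-D(x)$, which is at least $(m^2-1)/3$. If $mx\ge\pi$, then $\sin x\ge2/m$, and the left side is at least $3m^2/4$. This proves (12).

By (11) and (12),
$$\hat P_1(\theta)\le\frac1{1+(m^2-1)y/3}\le\hat P_0(\theta),$$
so Lemma 3 applies. Exactly one of $\zeta,\zeta'$ is nonzero with probability $4/9$, and they are equal and nonzero with probability $1/18$. Hence $P(|V+V'|>x)\ge\frac12P(Z>x)$ for all $x\ge0$. Property 1 and Lemma 3 give
$$\|Z\|\le2\Phi(P_0*P_0)\le2\Phi(P_1*P_1)\le4(m-1)\le4\sqrt{6\sigma^2+1}.$$

For a general nonzero bounded $Z$, apply this to $\lceil n|Z|\rceil$, divide by $n$, and let $n\to\infty$. We obtain $\|Z\|\le4\sqrt6\,\|Z\|_2\le10\|Z\|_2$, which is (I).

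**Suppose that (10) fails.** Since $\phi(u)\ge u$, there is $c>0$ such that
$$\phi(u)\ge c/\log(e/u),\qquad0<u\le1.\tag{13}$$
If $\|Z\|=1$, Property 2 gives $P(|Z|>x)\le e^{1-cx}$. Integration yields $Ee^{c|Z|/2}\le1+e$. Taking $t=2/c$ in the definition of the exponential norm gives $\|Z\|_{\exp}\le5/c$, which proves (II).

Section 6.4 shows by direct calculation that the exponential norm has profile of order $1/\log(e/u)$. So (I) and (II) cannot both hold. The same section shows that the two norms named in Theorem 1 are strongly separating. ∎

### 6.4 Proof of Theorem 2

The implication from (b) to (a) was noted in Section 2.

**From (a) to (c).** We will find a positive function $f_0$ on $(0,1]$ and a constant $C$ such that $\phi(u)$ equals either $\sqrt uf_0(\sqrt u)$ or $f_0\{1/\log(e/u)\}$, and
$$f_0(v)\le C\max(1,v/s)f_0(s),\qquad v,s\in(0,1].\tag{14}$$
This is enough. Indeed, $f(v)=\inf_{0<s\le1}(1+v/s)f_0(s)$ is concave and nondecreasing, and (14) gives $f_0/C\le f\le2f_0$.

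*Case 1: (10) holds.* Put $f_0(v)=\phi(v^2)/v$. For $v\ge s$, (14) follows from Property 2. For $v<s$, put $u=s^2$ and $m=\lfloor s/v\rfloor\ge s/(2v)$, and define
$$\hat P_0(\theta)=1-\frac u{2m^2}(1-\cos m\theta),\qquad\hat P_1(\theta)=1-\frac u2(1-\cos\theta).$$
Then $\hat P_0\ge\hat P_1\ge0$. By Property 3 and Lemma 3,
$$m\,\phi\{u/(2m^2)\}=\Phi(P_0)\le\Phi(P_0*P_0)\le\Phi(P_1*P_1)\le2\phi(u).$$
Therefore $\phi(v^2)\le\phi(u/m^2)\le4\phi(u)/m\le8(v/s)\phi(s^2)$. This is (14) with $C=8$.

*Case 2: (10) fails.* Then (13) holds. For an integer $m\ge1$, put $p=e^{-4m}$ and
$$\hat A_0(\theta)=1-2p\sin^2m\theta,\qquad\hat A_1(\theta)=1-\tfrac15\sin^2\theta.$$
Thus $A_0$ has total mass $p$ at $\pm2m$, and $A_1$ has total mass $1/10$ at $\pm2$. The remaining mass is at zero. In (9),
$$R_s=2\hat A_s\Big\{\frac15-2p\Big(\frac{\sin m\theta}{\sin\theta}\Big)^2\Big\}.$$

On the strip $|\operatorname{Im}\theta|\le1$, we have $|\sin m\theta/\sin\theta|\le me^{m-1}\le e^{2m-2}$ and $|\sin\theta|^2<5/2$. So the expression in braces is within $1/25$ of $1/5$, and $|\hat A_s-1|\le1/2$. Both factors have analytic square roots bounded by absolute constants. Hence (4) holds with $\kappa=1/2$ and an absolute constant $K$. Also $B\le2$.

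For $L\ge4m$, the number $q=e^{-L/8}$ satisfies $q\le e^{-1/2}$ and $Lq\le8/e$. Thus $\eta$ is bounded by an absolute constant. Since $\Phi(A_0*A_0)\ge2m\phi(p)$ and $\Phi(A_1*A_1)\le4$, Lemma 2 gives
$$m\,\phi(e^{-4m})\le C_1\{1+L\phi(e^{-L/8})\},\qquad L\ge4m,\tag{15}$$
with $C_1$ absolute.

Put $\psi(t)=t\phi(e^{1-t})$ for $t\ge1$. By (13), $\psi\ge c$. Let $1\le t\le t'$. If $t<5$, then $\psi(t)\le5\le(5/c)\psi(t')$. Otherwise, apply (15) with $m=\lfloor(t-1)/4\rfloor$ and $L=\lceil8t'\rceil$. As $t\le9m$ and $L\le9t'$,
$$\psi(t)\le9m\phi(e^{-4m})\le9C_1\{1+9\psi(t')\}\le9C_1(c^{-1}+9)\psi(t').$$
The function $f_0(v)=\phi(e^{1-1/v})=v\psi(1/v)$ is nondecreasing, which gives (14) for $v\le s$. The bound on $\psi$ gives (14) for $v\ge s$.

**From (c) to (b).** For $0<s\le1$, define
$$Q_s(Z)=\inf_{t>0}\Big\{st+s^{-1}E\big(\sqrt{t^2+Z^2}-t\big)\Big\},\qquad H_s(Z)=\inf_{t>0}t\big\{s^{-1}+\log E\cosh(Z/t)\big\}.$$
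Put $Q_0(Z)=\|Z\|_2$ and $H_0(Z)=\|Z\|_\infty$.

The expressions being minimized are nonnegative, jointly convex and positively homogeneous in $(t,Z)$. They are also even in $Z$ and increase with $|Z|$ in stochastic order. So $Q_s$ and $H_s$ are seminorms with the monotonicity required in Section 2. They satisfy $Q_s(Z)\le\sqrt2\|Z\|_2$ and $H_s(Z)\le\|Z\|_\infty$. Moreover, $H_1$ is the exponential norm, and $H_1(1)=1$ because $\log\cosh x\ge x-1$.

We next show that each of these seminorms satisfies (2) with $\ge$ in place of $>$. For $s>0$ it suffices to check this for each fixed $t$, because the infimum of a sum is at least the sum of the infima. For $Q_s$, it follows from the positive definiteness of Gaussian kernels and the identity
$$\sqrt{t^2+x^2}-t=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda x^2})e^{-\lambda t^2}\lambda^{-3/2}\,d\lambda .$$
For $H_s$, put $a_\pm=Ee^{\pm X/t}$ and $b_\pm=Ee^{\pm Y/t}$. Then
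$$E\cosh\frac{X-Y}t=\frac{a_+b_-+a_-b_+}2\ge\sqrt{a_+a_-b_+b_-}=\Big\{E\cosh\frac{X-X'}t\;E\cosh\frac{Y-Y'}t\Big\}^{1/2},$$
and we take logarithms.

For $Q_0$, use $E(X-Y)^2\ge\operatorname{Var}X+\operatorname{Var}Y$ and the concavity of the square root. For $H_0$, let $[x_0,x_1]$ and $[y_0,y_1]$ be the convex hulls of the two supports. Then $2\|X-Y\|_\infty\ge(x_1-y_0)+(y_1-x_0)$, which is the sum of their lengths.

Now let $Z$ be the indicator of an event of probability $u$, and let $s>0$. Direct minimization gives $Q_s(Z)=u/s$ for $u\le s^2$ and $Q_s(Z)=\sqrt{2u-s^2}$ for $u>s^2$. Hence
$$\sqrt u\min(1,\sqrt u/s)\le Q_s(Z)\le\sqrt{2u}\min(1,\sqrt u/s).\tag{16}$$
With $v=1/\log(e/u)$, we also have
$$\tfrac12\min(1,v/s)\le H_s(Z)\le3\min(1,v/s).\tag{17}$$
For the upper bound, take $t=v$ or let $t\downarrow0$. For the lower bound, the expression being minimized is at least $v/(2s)$ when $t\ge v/2$. When $t<v/2$, it is at least $t\log(ue^{1/t}/2)\ge1-t/v\ge1/2$. Both (16) and (17) also hold at $s=0$ if the minima are read as 1.

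A positive, nondecreasing, concave function on $(0,1]$ can be written as
$$f(v)=\int_{[0,1]}\min(1,v/s)\,\tau(ds).$$
Here the finite positive measure $\tau$ has mass $f(0+)$ at 0, mass $f'(1-)$ at 1, and equals $-s\,df'(s)$ on $(0,1)$. Consider the two norms
$$\|Z\|_1+\int Q_s(Z)\,\tau(ds),\qquad\|Z\|_1+\int H_s(Z)\,\tau(ds),$$
each divided by its value at $Z=1$.

By (16) and (17), their profiles have the two forms in (c). The additional term $u$ is absorbed because $f(v)\ge vf(1)$ and $u\le1/\log(e/u)$. Both norms satisfy (2) strictly, by the classical identity for distribution functions
$$2\|X-Y\|_1-\|X-X'\|_1-\|Y-Y'\|_1=2\int\{F_X(x)-F_Y(x)\}^2dx.\tag{18}$$
This proves (b). The same argument, using only $Q_0$ or only $H_1$, applies to the two norms in Theorem 1. ∎

### 6.5 Proof of Theorem 3

Call a vertex *open* at a given stage of the greedy algorithm if its degree is less than 2. A rejected edge can never become admissible later. Hence, if an edge has been examined and both its endpoints are still open, they lie in the same component.

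Let $F_m\ne F_\ell$. By (1) and Property 4, after exchanging $m$ and $\ell$ if necessary, the following holds with probability tending to 1: all edges within $G_m$ are cheaper than all edges joining $G_m$ and $G_\ell$. Once the former have been examined, all open vertices of $G_m$ lie in one component. This component is a path or a single vertex, so its vertices can receive at most two more edges. Thus $S(G_m,G_\ell)\le2$.

Now let $(v_1,\dots,v_N)$ be an SHP with $S(G_m,G_\ell)\ge3$. Two of these edges are traversed in the same direction. Say $v_i,v_j\in G_m$ and $v_{i+1},v_{j+1}\in G_\ell$, where $i<j$. Reversing $v_{i+1},\dots,v_j$ replaces them by one edge within $G_m$ and one within $G_\ell$. By (2) and Property 4, with probability tending to 1 every such replacement reduces the total cost. This contradicts optimality. ∎

### 6.6 Proof of Theorem 4

Take a bounded $X$ with $\|X+X'\|<\|X-X'\|$, and let $V$ be an independent uniform variable on $[-1,1]$. Let $F_1$ be the law of $X+\varepsilon V$ and $F_2$ the law of $-X+2\varepsilon V+\varepsilon b$. Choose $b\in\{0,1\}$ so that the means differ. The variances also differ.

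This perturbation changes each limiting cost by at most $4\varepsilon$. For a small fixed $\varepsilon>0$, Property 4 shows that, with probability tending to 1, every between-sample edge is cheaper than every within-sample edge. We work on this event and write $S=S(G_1,G_2)$. Since $S\le\min\{2n_1,2n_2,N-1\}$ always holds, it suffices to show that $S$ equals one of these three numbers.

Stop the greedy algorithm after it has examined all between-sample edges. If the selected edges form a connected graph on all $N$ vertices, then $S=N-1$. Otherwise there are at least two components, each containing an open vertex.

In the latter case, all open vertices belong to the same sample. Indeed, two open vertices from different samples would lie in one component. An open vertex in another component would then be in a different sample from one of them, contrary to the observation in Section 6.5. So every vertex of one sample already has two between-sample edges, and $S$ equals $2n_1$ or $2n_2$.

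If an SHP has no within-sample edge, then $S=N-1$. Otherwise, suppose by symmetry that $(v_i,v_{i+1})$ lies within $G_1$. There can be no edge within $G_2$, because reversing the segment between the two edges would replace them by two cheaper edges. Nor can $v_1$ belong to $G_2$, because reversing $v_1,\dots,v_i$ would replace $(v_i,v_{i+1})$ by the cheaper edge $(v_1,v_{i+1})$. The same holds for $v_N$. Therefore $S=2n_2$.

If $n_1=n_2=n$, then $S=2n-1$ gives $z=\sqrt{(n-1)(2n-1)/n}\sim\sqrt N$. This proves the first statement.

If $n_1^2/N\to0$, then $S=2n_1$ with probability tending to 1 under the alternative. Under the null hypothesis, $2n_1-S$ is a nonnegative integer with mean $2n_1^2/N$, so the same conclusion holds. The equality $S=2n_1$ forces $S(G_1,G_1)=0$ and $S(G_2,G_2)=N-1-2n_1$. Thus the total variation distance between the null and alternative laws of the three counts tends to zero. This proves the second statement. ∎

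### 6.7 Proofs of Theorem 5 and Corollary 1

By (II) and (17), the bound (13) holds for some $c>0$. We construct a nonnegative discrete variable $\xi$ whose positive values are arranged in levels $j=1,2,\dots$.

Set $d_0=1$. Given the earlier levels, let $T_j$ be 3 plus their largest value, with $T_1=3$. For an integer $d_j\ge4^jd_{j-1}$, let level $j$ consist of the values
$$x_{j,i}=5^iT_j/\phi(1/d_j),\qquad1\le i\le j^3,$$
each with probability $1/(j^2d_j)$. By (13), we can choose $d_j$ so large that all these values are at most $(\log d_j)^{1+1/j}$. The levels have total mass $\sum_jj/d_j<1$, and we put the remaining mass at zero.

For fixed $0<a<1$ and large $j$, level $j$ contributes at most $jd_j^{-1/2}$ to $Ee^{\xi^a}$. Hence $Ee^{\xi^a}<\infty$. Let $F$ be the law of $\xi+V$, where $V$ is independent and uniform on $[0,1]$. We can then write $X_{t,i}=\xi_{t,i}+V_{t,i}+\ell$ for $t\in G_\ell$.

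Take $d=d_j$ and $N=3n$. Let $\mathcal E_j$ be the event that the array $(\xi_{t,i})$ has the following three properties: it contains no value above level $j$, every row contains a value of level $j$, and no value of level $j$ occurs twice. A union bound gives
$$P(\mathcal E_j^c)\le N\sum_{i>j}i4^{-i}+Ne^{-j}+N^2/j\to0 .$$

On $\mathcal E_j$, put $y_t=\max_i\xi_{t,i}$. These numbers are distinct, and any two differ by a factor of at least 5. If $y_t>y_{t'}$, then $\mathbf X_t-\mathbf X_{t'}$ is the sum of three parts:

- a vector with a single nonzero entry $y_t$;
- vectors with a single nonzero entry, coming from the other values of level $j$, whose absolute values sum to at most $y_t/4$;
- a vector whose entries are bounded in absolute value by $T_j\le y_t\phi(1/d)/5$.

The triangle inequality gives
$$0.55\,y_t\phi(1/d)\le\mathcal C(t,t')\le1.45\,y_t\phi(1/d).$$
So the greedy algorithm examines the edges in increasing order of $\max(y_t,y_{t'})$. By induction, it adds the vertices in increasing order of $y_t$, attaching each new vertex to one end of the current path.

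The rows of $(\xi_{t,i})$ are IID, and $\mathcal E_j$ is invariant under row permutations. Conditionally on $\mathcal E_j$, the order in which the vertices are added is therefore uniform. Divide this order into $n$ consecutive triples. Each triple contains a vertex from every sample with probability
$$\frac{6n^3}{3n(3n-1)(3n-2)}\ge\frac29 .$$

Every such triple creates a between-sample edge. This is clear for the first triple. If a later triple created none, the sample labels at the two ends of the path would remain unchanged while its vertices were added. Those two labels would then have to include all three samples, which is impossible. The expected total count is thus at least $P(\mathcal E_j)\,2n/9$, which proves Theorem 5.

For Corollary 1, Theorem 4 with $n_1=n_2=2$ shows that the norm must satisfy (3). For three samples of fixed size, the assumed property implies that the upper limit of the expected total between-sample count is at most 6. Theorem 5 with $n=28$ therefore excludes (II), and Theorem 1 gives (I).

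Finally, consider $\frac12(\|Z\|_1+\|Z\|_2)$. For laws with finite variance and fixed $N$, all costs converge by the law of large numbers. Their limits satisfy (2), by (18) and the argument given for $Q_0$. The proof of Theorem 3 then applies. ∎
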